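\documentclass[a4paper,USenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\title{Derivation lengths under logically constrained HORPO}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Equational logic and rewriting}
\keywords{Constrained rewriting, path orderings, derivational complexity,
  inductive definitions}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\nf}{{\downarrow_\kappa}}
\newcommand{\gr}{\sqsupset}
\newcommand{\gre}{\sqsupseteq}
\newcommand{\rpo}{\mathrel{\sqsupset\!\!\sqsupset}}
\newcommand{\crpo}{\mathrel{\succ\!\!\!\succ}}
\newcommand{\sy}[1]{\mathtt{#1}}
\newcommand{\Ord}{\mathbb{O}}
\newcommand{\Rules}{\mathcal{R}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\ID}{\mathrm{ID}_1}
\newcommand{\Veb}{\mathcal{V}}
\newcommand{\How}{\mathcal{I}}
\newcommand{\code}[1]{\ulcorner #1 \urcorner}
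\newcommand{\call}[2]{\langle #1 \mid #2 \rangle}

\begin{document}
\maketitle

\begin{abstract}
Kop's logically constrained HORPO is justified by placing the values at the bottom of the
precedence of an unconstrained ordering. We determine what this does to derivation lengths. We
consider finite systems over the integers, with primitive recursive operations, values compared by
a numerical rank, and no rule that introduces a fresh variable. Without constraints, the
lexicographic path ordering only admits multiply recursive derivation lengths. With constraints,
the first-order programs oriented by HORPO compute exactly the descent recursive functions below
the \emph{small Veblen ordinal}, and first-order dependency pairs with filters give nothing more.
The higher-order programs that it orients directly compute exactly the provably recursive
functions of $\ID$, the theory of one \emph{inductive definition}. Both classes are also optimal
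bounds on derivation lengths.
\end{abstract}

\section{Introduction}

The reader is expected to know Logically Constrained Simply Typed Rewriting Systems
(LCSTRSs)~\cite{guo:kop}. We study the variant of HORPO that Kop~\cite{kop:24} defines for them.
Its soundness is shown by \emph{covering} it with an unconstrained ordering, in which the values
are constants at the bottom of the precedence. This suggests that the integers are only a
convenient notation for numerals, and that the familiar limits of path orderings still apply. For
instance, a finite first-order system oriented by the lexicographic path ordering (LPO) has
multiply recursive derivation lengths~\cite{weiermann}. Does this survive the addition of
constraints?

It does not. The constrained ordering puts a non-theory term above any constrained variable $n$,
\emph{even if $n$ does not occur in that term}. Thus, for a constant $\sy{top}$ and a constructor
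$\sy{sup}$, it derives
\[ \sy{top} \succ n \qquad\text{and}\qquad \sy{sup}\ H \succ H\ n. \]
The first comparison lets an integer carry instructions arbitrarily deep into a term. The second
lets us descend in an infinitely branching tree. We will see exactly how far each of them leads.
Since a rule that guesses an integer makes the question trivial, we exclude such rules.

\begin{definition}\label{def:system}
A \emph{system} is an LCSTRS with finitely many rules and finitely many non-value symbols, over
the theory of Section~\ref{sec:ingredients}, where in every rule $\ell \to r\ [\varphi]$ the head
of $\ell$ is a non-theory symbol and $\Var(r) \cup \Var(\varphi) \subseteq \Var(\ell)$. It is:
\begin{itemize}
\item \emph{first-order} if all arguments of function symbols, all rules, and all variables in
  rules have base type;
\item a \emph{program} if it is left-linear, the rules for each defined symbol all take the same
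  number of arguments, these are built from variables and constructors, and no two rules apply at
  the root of the same term;
\item \emph{oriented} if, for some instance of HORPO whose filter regards all arguments, every
  rule satisfies $\ell \succ_\varphi^{\Var(\varphi)} r$.
\end{itemize}
The \emph{size} of a term is its number of symbols, an integer $n$ counting for $|n|+1$. For a
terminating system $\Rules$, let $\dc_\Rules(n)$ be the greatest length of a reduction from a
ground term of base type and size at most $n$. We say that $\Rules$ \emph{computes}
$F : \nat \to \nat$ if $F(n)$ is the only normal form of $\sy{main}\ n$, for all $n \in \nat$.
\end{definition}

We prove three results about such systems.
\begin{itemize}
\item Oriented first-order programs compute exactly the descent recursive functions below the
  small Veblen ordinal. This class is the optimal bound on $\dc_\Rules$, and remains a bound when
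  the reduction pair is applied repeatedly to dependency pairs, with any filters
  (Theorem~\ref{thm:first}). In particular, one such program cannot be proved terminating in Peano
  arithmetic.
\item The first-order jump is due to the clause described above. If that clause must respect the
  usual variable condition, integers are compared by absolute value, and left-hand sides contain
  no calculation symbols, then oriented first-order systems have multiply recursive bounds again
  (Theorem~\ref{thm:guarded}).
\item Oriented programs of arbitrary order compute exactly the provably recursive functions of
  $\ID$, whose proof-theoretic ordinal is the Bachmann--Howard ordinal. This class is the optimal
  bound on $\dc_\Rules$ for oriented systems (Theorem~\ref{thm:higher}).
\end{itemize}
Higher-order dependency pairs are not treated.

The closest earlier results concern unconstrained first-order rewriting. Moser and
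Schnabl~\cite{moser:schnabl} extend the multiply recursive bound to the dependency pair framework.
Touzet~\cite{touzet} exceeds that bound with simply terminating systems, and Lepper~\cite{lepper}
shows that these exhaust the Hardy hierarchy below the small Veblen ordinal. Their termination
proofs use interpretations in the ordinals, designed for the purpose. The difference here is that
the same ordinal is reached by a syntactic ordering meant for automatic use, on deterministic
programs.

We borrow several techniques. The rules of Section~\ref{sec:simulation} adapt the numerically
labelled rules of the iterative LPO~\cite{klop}. The first-order upper bound uses semantic
labelling~\cite{zantema}, in the spirit of~\cite{moser:schnabl}. Reading off a bound from a
formalised well-foundedness proof is the method of Buchholz~\cite{buchholz}. Recursion on trees is
known to be within reach of path orderings that have a separate notion of accessible
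subterm~\cite{cpo}; the ordering studied here has none.

Throughout, we follow these conventions:
\begin{itemize}
\item $f,g$ are function symbols, and $\sigma,\tau$ are types;
\item $s\nf$ is the normal form of $s$ under the calculation steps $\to_\kappa$, and reductions
  consist of both rule steps and calculation steps;
\item in comparisons we omit the constraint $\varphi$ and the set $L = \Var(\varphi)$.
\end{itemize}

\section{HORPO for LCSTRSs}

We first recall the definitions and results of~\cite{kop:24}.

\subsection{Ingredients}\label{sec:ingredients}

The theory has the integers and the booleans as values. Its calculation symbols denote primitive
recursive functions, and include $+$, $-$, the comparisons and $\wedge$. An \emph{instance} of
HORPO is given by:
\begin{itemize}
\item a \emph{precedence}: a quasi-ordering on the non-value symbols, with strict part $\rhd$ and
  equivalence $\equiv$;
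\item a \emph{filter} $\pi$, giving for each symbol the set of argument positions that it
  \emph{regards}; theory symbols and variables regard all positions;
\item a primitive recursive \emph{rank} $\rho$ from values to $\nat$, with $\rho(n) = n$ for
  $n \geq 0$ and $\rho(b) = 0$ for booleans $b$.
\end{itemize}
The value ordering is $v \blacktriangleright w$ iff $\rho(v) > \rho(w)$. Its weak version also
relates equal values, and values that both have rank $0$. The usual ordering $v > 0 \wedge v > w$
arises from $\rho(n) = \max(n,0)$. Our lower bounds hold for every rank.

The precedence is extended by putting the values below all other symbols, ordered among themselves
by the value ordering. In comparisons, all sorts are identified.

\subsection{Relations}

Call $s = a\ s_1 \cdots s_n$ and $t = b\ t_1 \cdots t_n$ \emph{similar} if $a$ and $b$ are the
same variable, or are function symbols of the same type with $a \equiv b$ and $\pi(a) = \pi(b)$.
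We let $s \approx t$ if they are similar and $s_i \approx t_i$ for all regarded $i$. The relation
$\gre$ is the union of $\approx$ and $\gr$. For $s,t$ of the same type, $s \gr t$ holds by:
\begin{description}
\item[(Args)] $s,t$ are similar, $s_i \gre t_i$ for all regarded $i$, and $s_i \gr t_i$ for one
  of them; or
\item[(Rpo)] $s \rpo t$.
\end{description}
For $s = f\ s_1 \cdots s_n$ such that $f$ regards all its positions beyond $n$, we have
$s \rpo t$ by:
\begin{description}
\item[(Select)] $s_i \gre t$ for some $i \in \pi(f)$;
\item[(Appl)] $t = t_0\ t_1$ with $s \rpo t_0$ and $s \rpo t_1$;
\item[(Copy)] $t = g\ t_1 \cdots t_m$ with $f \rhd g$, and $s \rpo t_j$ for all $j \in \pi(g)$; or
\item[(Lex)] $t = g\ t_1 \cdots t_m$ with $f \equiv g$, and there is a regarded
  $i \leq \min(n,m)$ such that $\pi(f)$ and $\pi(g)$ agree on $\{1,\dots,i\}$,
  $s_j \approx t_j$ for regarded $j < i$, $s_i \gr t_i$, and $s \rpo t_j$ for $j > i$ in $\pi(g)$.
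\end{description}
The constrained relations $\succeq$, $\succ$ and $\crpo$ are generated by the same clauses,
restricted to non-theory terms $s$, with $\succeq$ in place of both $\approx$ and $\gre$. Here
$\succeq$ includes $\succ$. Clause (Args) needs no strict premise to give $s \succeq t$, and gives
$s \succ t$ only if the heads are function symbols. There are three more clauses:
\begin{description}
\item[(Eq)] $s \succeq t$ if $s\nf = t\nf$;
\item[(Theory)] $s \succ t$ if $s,t$ are theory terms of one sort with variables in $L$, and
  $\varphi$ entails $s \blacktriangleright t$; likewise for $\succeq$ and the weak value ordering;
\item[(Th)] $s \crpo t$ if $t$ is a theory term of base type with variables in $L$, for $s$ as in
  the other clauses for $\crpo$.
\end{description}
(We have corrected some misprints in~\cite{kop:24}. There, (Appl) lacks the premise on $t_0$, the
constrained (Select) and (Appl) have $\succ$ in their premises, and the condition on positions
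beyond $n$ is not repeated for $\crpo$.)

\subsection{Properties}

\begin{lemma}[{\cite[Sections 2 and 3.3]{kop:24}}]\label{lem:kop}
The following hold.
\begin{enumerate}
\item $\approx$ is a monotonic equivalence relation, and $s \approx t \gr u$ implies $s \gr u$.
\item $s \gr t$ implies $s\ u \gr t\ u$, and $\gre$ is monotonic and includes $\to_\kappa$.
\item $\gr$ is well-founded.
\item If $\gamma$ respects $\varphi$ and maps $L$ to values, then $s \succeq t$ implies
  $(s\gamma)\nf \gre (t\gamma)\nf$, and $s \succ t$ implies $(s\gamma)\nf \gr (t\gamma)\nf$.
\end{enumerate}
\end{lemma}

If all arguments are regarded, then by (Args) also $\gr$ is monotonic, and it includes
$\to_\kappa$.

\begin{lemma}\label{lem:step}
Let $s \to t$ by a rule $\ell \to r\ [\varphi]$ of a system. If $\ell \succeq r$, then
$s\nf \gre \cdot \to_\kappa^* t\nf$. If $\ell \succ r$ and all arguments are regarded, then
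$s\nf \gr \cdot \to_\kappa^* t\nf$.
\end{lemma}

\begin{proof}
Write $s = C[\ell\gamma]$. The head of $\ell$ is not a theory symbol, so
$s\nf = C'[(\ell\gamma)\nf]$, where $C'$ is the $\to_\kappa$-normal form of $C$. By coverage and
monotonicity, $C'[(r\gamma)\nf]$ is a suitable middle term.
\end{proof}

Thus, oriented systems terminate. Programs have no critical pairs, so oriented programs are also
confluent. Since a system is finitely branching, $\dc_\Rules$ is well-defined, and the set of terms
reachable from $s$ in $i$ steps is primitive recursive in $s$ and $i$. In particular:

\begin{lemma}\label{lem:run}
If a terminating system $\Rules$ computes $F$, then there is a primitive recursive $e$ with
$F(n) = e(n,m)$ for all $m \geq \dc_\Rules(n+2)$.
\end{lemma}

\begin{proof}
The term $\sy{main}\ n$ has size $n+2$. Reduce it for at most $m$ steps.
\end{proof}

\section{First-order systems}

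\subsection{Descent}

For $k \geq 2$, let $\Ord_k$ be the set of ground terms over a constant $0$ and a $k$-ary symbol
$\psi$, ordered by LPO. That is, $a > b$ if $a = \psi(a_1,\dots,a_k)$ and, for some $i$, one of
the following holds:
\begin{description}
\item[(i)] $b = 0$;
\item[(ii)] $a_i = b$;
\item[(iii)] $a_i > b$;
\item[(iv)] $b = \psi(a_1,\dots,a_{i-1},b_i,\dots,b_k)$ with $a_i > b_i$ and $a > b_j$ for all
  $j > i$.
\end{description}
This is a primitive recursive well-order, and $\psi$ is monotonic. These orders are standard
notation systems, whose order types have the small Veblen ordinal as their
supremum~\cite{dershowitz:okada,lepper}. We use descent recursion~\cite{friedman:sheard} over them.

\begin{definition}
For $h : \nat^2 \to \Ord_k$, let $\#h(n)$ be the least $i$ for which $h(n,i) > h(n,i+1)$ fails.
The class $\Veb$ consists of the functions $n \mapsto e(n,\#h(n))$, where $k$ is arbitrary, $e$
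and $h$ are primitive recursive, and $h(n,0)$ does not depend on $n$.
\end{definition}

Call a term \emph{small} if every occurrence of $\psi$ in it has first argument $0$. By induction,
using (iv) with $i = 1$, a term $\psi(a_1,\dots,a_k)$ with $a_1 \neq 0$ exceeds every small term.
We need two families of small terms:
\begin{itemize}
\item the \emph{numerals} $\underline{0} = 0$ and
  $\underline{m+1} = \psi(0,\dots,0,\underline{m})$;
\item for $K > k$, the images of the order-preserving map from $\Ord_k$ to $\Ord_K$ that sends $0$
  to $\hat{0} = 0$ and $a = \psi(a_1,\dots,a_k)$ to
  $\hat{a} = \psi(0,\hat{a}_1,\dots,\hat{a}_k,0,\dots,0)$.
\end{itemize}

\begin{example}\label{ex:goodstein}
Writing the Cantor normal form $\omega^\alpha + \beta$ as $\psi(\alpha,\beta)$ embeds
$\varepsilon_0$ in $\Ord_2$, and hence below $\psi(\underline{1},0,0)$ in $\Ord_3$. The usual
ordinal assignment therefore shows that the length of the Goodstein sequence starting at $n$ is a
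function in $\Veb$. It is not provably recursive in Peano arithmetic~\cite{kirby:paris}.
\end{example}

\subsection{Simulation}\label{sec:simulation}

We will compute every function in $\Veb$. The program keeps the current element of $\Ord_k$ as a
term, and receives the next one as an integer.

\begin{lemma}\label{lem:primrec}
For finitely many primitive recursive functions, there is an oriented first-order program that has
a symbol evaluating each of them on natural numbers.
\end{lemma}

\begin{proof}
Use the defining equations as rules, with $\sy{suc}\ x \to x+1$ for the successor, and
\[ f\ y\ \vec{x} \to g\ \vec{x}\ \ [y \leq 0] \qquad\quad
   f\ y\ \vec{x} \to g'\ (y-1)\ (f\ (y-1)\ \vec{x})\ \vec{x}\ \ [y > 0] \]
for primitive recursion. Put each symbol above those used to define it, and above the calculation
symbols. The recursive call is handled by (Lex), as $y \succ y-1$ by (Theory). All else follows by
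(Copy), (Select), and (Th) for the constants $0$ and $1$.
\end{proof}

Fix $k$, and a G\"odel numbering $G$ of $\Ord_k$ that gives smaller numbers to proper subterms.
Let $\code{a,b} = 2^{G(a)}3^{G(b)}$. We define primitive recursive functions $p_0,\dots,p_k$. If
$u = \code{a,b}$ with $a > b$, choose the first clause and index that justify this, and let:
\begin{description}
\item[(i)] $p_0(u) = 0$;
\item[(ii)] $p_0(u) = i$;
\item[(iii)] $p_0(u) = k+i$ and $p_i(u) = \code{a_i,b}$;
\item[(iv)] $p_0(u) = 2k+i$, $p_i(u) = \code{a_i,b_i}$, and $p_j(u) = \code{a,b_j}$ for $j > i$.
\end{description}
All other values are $0$. For such $u$, we have $0 \leq p_j(u) < u$ whenever $1 \leq j \leq k$.

Take constructors $\sy{o} : \sy{tree}$, $\sy{top} : \sy{flag}$ and
$\sy{c} : \sy{tree}^k \Rightarrow \sy{flag} \Rightarrow \sy{tree}$. We represent $\Ord_k$ by
$0^\circ = \sy{o}$ and
$\psi(a_1,\dots,a_k)^\circ = \sy{c}\ a_1^\circ \cdots a_k^\circ\ \sy{top}$. Let
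$\sy{p}_0,\dots,\sy{p}_k$ be given by Lemma~\ref{lem:primrec}, and let
$\sy{d} : \sy{tree}^k \Rightarrow \sy{int}^{k+2} \Rightarrow \sy{tree}$ be a defined symbol. We
abbreviate:
\begin{align*}
\call{\vec{s}}{w} &= \sy{d}\ s_1 \cdots s_k\ w\ (\sy{p}_0\ w) \cdots (\sy{p}_k\ w) &
\ell &= \sy{d}\ x_1 \cdots x_k\ u\ u_0 \cdots u_k \\
\varphi_m &= (u_0 = m \wedge \textstyle\bigwedge_{j=1}^k 0 \leq u_j < u) &
\theta_i &= [x_i := \sy{c}\ y_1 \cdots y_k\ \sy{top}]
\end{align*}
The rules for $\sy{d}$ are the following, where $1 \leq i \leq k$:
\begin{align*}
\ell &\to \sy{o} && [\varphi_0] \tag{D1} \\
\ell &\to x_i && [\varphi_i] \tag{D2} \\
\ell\theta_i &\to \call{\vec{y}}{u_i} && [\varphi_{k+i}] \tag{D3} \\
\ell\theta_i &\to \sy{c}\ x_1 \cdots x_{i-1}\ \call{\vec{y}}{u_i}\
  \call{\vec{x}\theta_i}{u_{i+1}} \cdots \call{\vec{x}\theta_i}{u_k}\ \sy{top}
  && [\varphi_{2k+i}] \tag{D4}
\end{align*}

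\begin{lemma}\label{lem:descend}
If $a = \psi(a_1,\dots,a_k) > b$, then
$\call{a_1^\circ,\dots,a_k^\circ}{\code{a,b}} \to^* b^\circ$.
\end{lemma}

\begin{proof}
By induction on $\code{a,b}$. First evaluate the calls to $\sy{p}_0,\dots,\sy{p}_k$. In cases (i)
and (ii), rule (D1) or (D2) gives $b^\circ$. In cases (iii) and (iv) we have $a_i \neq 0$, so
$a_i^\circ$ matches $\sy{c}\ \vec{y}\ \sy{top}$, and (D3) or (D4) applies. In (D3), the new call
reduces to $b^\circ$ by the induction hypothesis. In (D4), the new calls reduce to
$b_i^\circ,\dots,b_k^\circ$.
\end{proof}

\begin{lemma}\label{lem:firstlower}
Every $F \in \Veb$ is computed by an oriented first-order program.
\end{lemma}

\begin{proof}
Let $F(n) = e(n,\#h(n))$ and $a = h(n,0)$. Let $q(n,i)$ be $\code{h(n,i),h(n,i+1)}$ if
$h(n,i) > h(n,i+1)$, and $0$ otherwise. We take (D1)--(D4), the rules of Lemma~\ref{lem:primrec}
for $\sy{e},\sy{q},\sy{p}_0,\dots,\sy{p}_k$, and:
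\begin{align*}
\sy{main}\ n &\to \sy{run}\ a^\circ\ n\ 0\ (\sy{q}\ n\ 0) \\
\sy{run}\ (\sy{c}\ \vec{y}\ \sy{top})\ n\ z\ u &\to
  \sy{run}\ \call{\vec{y}}{u}\ n\ (z+1)\ (\sy{q}\ n\ (z+1)) && [u > 0] \\
\sy{run}\ x\ n\ z\ u &\to \sy{e}\ n\ z && [u \leq 0]
\end{align*}
This is a first-order program. By Lemma~\ref{lem:descend} and induction on $i$, the term
$\sy{main}\ n$ reduces to $\sy{run}\ h(n,i)^\circ\ n\ i\ q(n,i)$ for all $i \leq \#h(n)$. For
$i = \#h(n)$, the last rule then leads to $F(n)$. By confluence, it only remains to orient the
rules.

Let $\sy{main} \rhd \sy{run} \rhd \sy{c} \equiv \sy{d}$, with all other symbols below these. For
every integer variable $w \in L$, we have
\[ \sy{c}\ \vec{y}\ \sy{top} \succ \call{\vec{y}}{w}. \tag{$*$} \]
This follows by (Lex) at position $k+1$. Indeed, the first $k$ arguments are equal,
$\sy{top} \succ w$ by (Th), and each $\sy{p}_j\ w$ is handled by (Copy) and (Th). Now consider the
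rules.
\begin{itemize}
\item (D1) follows by (Copy), (D2) by (Select), and (D3) by (Select) with $(*)$.
\item For (D4), use (Lex) at position $i$, where $(*)$ gives the decrease. The last argument
  $\sy{top}$ is handled by (Copy). For $j > i$, we obtain
  $\ell\theta_i \crpo \call{\vec{x}\theta_i}{u_j}$ by (Lex) at position $k+1$: we have
  $u \succ u_j$ by (Theory), and the later arguments are handled by (Copy) and (Select).
\item For the first $\sy{run}$ rule, use (Lex) at position $1$ with $(*)$. Its other arguments,
  and the remaining two rules, need only (Copy), (Select), and (Th) for $0$ and $1$. \qedhere
\end{itemize}
\end{proof}

\subsection{Dependency pairs}

For the converse, we also allow the ordering to be used as a reduction pair. The \emph{dependency
pairs} of a first-order rule $\ell \to r\ [\varphi]$ are the triples
$\ell^\sharp \to u^\sharp\ [\varphi]$, where $u$ is a subterm of $r$ with a defined head, and
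$\sharp$ replaces the head by a fresh copy~\cite{kop:13}.

\begin{definition}
A first-order system is \emph{DP-oriented} if there are instances
$(\succeq_1,\succ_1),\dots,(\succeq_p,\succ_p)$ of HORPO, with arbitrary filters, such that every
$\succeq_j$ orients all rules, and every dependency pair is oriented by some $\succ_j$ and by
$\succeq_1,\dots,\succeq_{j-1}$.
\end{definition}

We observe that over a first-order signature, (Appl) is redundant for $\rpo$ and $\crpo$ when the
left-hand term has a function symbol as its head and variables have base type. Indeed, its premise
on $t_0$ concerns a term of arrow type, so does not come from (Select) or (Th). By induction, it
comes from (Copy) or (Lex), and that inference can absorb the extra argument $t_1$.

Given an instance of HORPO, choose $k \geq 2$ above all arities. Choose numbers $c_f \geq 1$ for
the non-value symbols, with $c_f = c_g$ if $f \equiv g$, and $c_f > c_g$ if $f \rhd g$. We map
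ground terms of base type to $\Ord_k$ by
\[ T(v) = \underline{\rho(v)} \quad\text{for values } v, \qquad
   T(f\ s_1 \cdots s_n) = \psi(\underline{c_f},s_1',\dots,s_n',0,\dots,0), \]
where $s_i' = T(s_i)$ if $i \in \pi(f)$, and $s_i' = 0$ otherwise.

\begin{lemma}\label{lem:embed}
If $s \approx t$ then $T(s) = T(t)$, and if $s \gr t$ then $T(s) > T(t)$.
\end{lemma}

\begin{proof}
By induction on a derivation without (Appl). The claim for $\approx$ is immediate, as equivalent
values have equal rank. For $\gr$, consider the clause used.
\begin{itemize}
\item (Args) follows from monotonicity of $\psi$, and (Select) from (ii) or (iii).
\item For (Copy), if $s$ is a value then $t$ is a value of smaller rank. If only $t$ is a value,
  then $T(t)$ is small and $T(s)$ has a non-zero first argument. Otherwise, use (iv) at
  position $1$.
\item For (Lex) at position $i$, use (iv) at position $i+1$. The earlier arguments are equal
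  because the two filters agree up to $i$. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:measure}
Let $\Rules$ be a first-order system that is oriented or DP-oriented. For some $K$, there is a
primitive recursive map $E$ from ground terms of base type to the elements of $\Ord_K$ below
$\psi(\underline{3},0,\dots,0)$, such that $s \to t$ implies $E(s) > E(t)$.
\end{lemma}

\begin{proof}
We first give each ground term $s$ with a defined head a label $\mu(s) \in \Ord_k^p$, such that,
lexicographically:
\begin{description}
\item[(a)] $\mu(s) \geq \mu(t)$ if $s \to t$ below the root;
\item[(b)] $\mu(\ell\gamma) > \mu(u\gamma)$ if $\gamma$ is ground and respects a rule
  $\ell \to r\ [\varphi]$, and $u$ is a subterm of $r$ with a defined head.
\end{description}
If $\Rules$ is DP-oriented, let $\mu(s) = (T_1(s^\sharp\nf),\dots,T_p(s^\sharp\nf))$, where $T_j$
is the map of the $j$th instance. Then (a) follows from Lemmas~\ref{lem:step}
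and~\ref{lem:embed}, and (b) from Lemmas~\ref{lem:kop}(4) and~\ref{lem:embed}. If $\Rules$ is
oriented, let $p = 1$ and $\mu(s) = T(s\nf)$. The same lemmas apply. For (b), note that
$(u\gamma)\nf$ is a subterm of $(r\gamma)\nf$, and that all arguments are regarded.

Let $K = k+p+1$. Let $E(v) = 0$ for values, and for $s = f\ s_1 \cdots s_n$ let
\[ E(s) = \psi(\underline{m},b_1,\dots,b_p,E(s_1),\dots,E(s_n),0,\dots,0). \]
If $f$ is defined and $\mu(s) = (a_1,\dots,a_p)$, we take $m = 2$ and $b_j = \hat{a}_j$. Otherwise
we take $m = 1$ and $b_j = 0$. The $b_j$ are small, so they lie below every term with a non-zero
first argument. Hence $E(s) < \psi(\underline{3},0,\dots,0)$ by induction on $s$. Now let
$s \to t$, and use induction on the position of the step.
\begin{itemize}
\item For a calculation at the root, $E(s) > 0 = E(t)$.
\item For a rule step at the root, we show $E(\ell\gamma) > E(u\gamma)$ for all subterms $u$ of
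  $r$, by induction on $u$. If $u$ is a variable, it occurs in $\ell$, so $E(u\gamma)$ is a proper
  subterm of $E(\ell\gamma)$. If $u$ is a value, use (i). If the head of $u$ is defined, use (b)
  and apply (iv) at the first label that differs. Otherwise, apply (iv) at position $1$.
\item For a step below the root, the labels weakly decrease by (a), and one $E(s_i)$ strictly
  decreases. Apply (iv) at the first position that differs. Each later argument of $E(t)$ is small,
  or is at most the corresponding argument of $E(s)$. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:first}
The following hold.
\begin{enumerate}
\item If a first-order system $\Rules$ is oriented or DP-oriented, then $\dc_\Rules$ is in $\Veb$,
  and so is any function that $\Rules$ computes.
\item Every $F \in \Veb$ is computed by an oriented first-order program. There is also such a
  program $\Rules$ with $\dc_\Rules(n) \geq F(n)$ for all $n \geq 2$.
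\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $X_{n,i}$ be the finite set of terms reachable in exactly $i$ steps from a ground term of
base type and size at most $n$. Let $h(n,0) = \psi(\underline{3},0,\dots,0)$. Let $h(n,i+1)$ be
the maximum of $E$ on $X_{n,i}$, or $h(n,i)$ if that set is empty. Then $h$ is primitive
recursive. Every element of $X_{n,i+1}$ is a reduct of an element of $X_{n,i}$, so
Lemma~\ref{lem:measure} gives $\#h(n) = \dc_\Rules(n)+1$ for $n \geq 1$. Thus
$\dc_\Rules \in \Veb$. For computed functions, apply Lemma~\ref{lem:run}.

(2) The first claim is Lemma~\ref{lem:firstlower}. For the second, apply that lemma to
$F'(n) = F(n+2)+n+1$, which is in $\Veb$. The right-hand sides contain no integers but $0$ and
$1$, and only ever add or subtract $1$. So after $m$ steps from $\sy{main}\ n$, all integers are
at most $n+1+m$. Reaching $F'(n)$ therefore takes at least $F(n+2)$ steps.
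\end{proof}

By Example~\ref{ex:goodstein}, some oriented first-order program cannot be proved terminating in
Peano arithmetic.

\subsection{A guarded variant}

Call a use of (Th) to derive $s \crpo t$ \emph{guarded} if $\Var(t) \subseteq \Var(s)$. In the
proof of Lemma~\ref{lem:firstlower}, the only unguarded uses occur in $(*)$. They cannot be
avoided.

\begin{theorem}\label{thm:guarded}
Let $\Rules$ be a first-order system with no calculation symbols in its left-hand sides. Suppose
that it is oriented with the rank $\rho(n) = |n|$, using (Th) only in guarded form. Then
$\dc_\Rules$ is bounded by a multiply recursive function.
\end{theorem}

\begin{proof}
We simulate $\Rules$ by a finite unconstrained, unsorted system $Q$. Let $\bar{t}$ be $t$ with
each value $v$ replaced by $\sy{s}^{\rho(v)}(\sy{0})$. For a calculation symbol $f$, let
$B_f(m_1,\dots,m_n)$ be the greatest rank of $(f\ v_1 \cdots v_n)\nf$ over all values with
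$\rho(v_i) \leq m_i$. This is primitive recursive. Let $Q_0$ consist of the usual rules that
evaluate symbols $\sy{B}_f$ on unary numerals, together with
$f(\vec{x}) \to \sy{B}_f(\vec{x})$ and $\sy{s}(x) \to x$. Then
$\bar{t} \to_{Q_0}^* \overline{t\nf}$ for ground $t$.

Put the new symbols below the old ones, in order of definition. Extend the map $T$ to open terms
over this signature by $T(x) = x$, and write $s > t$ if $T(s)$ exceeds $T(t)$ in the LPO on open
terms; likewise for $\geq$. As in Lemma~\ref{lem:embed}, this ordering satisfies (Args), (Select),
(Copy) and (Lex). It orients $Q_0$.

Fix a rule $\ell \to r\ [\varphi]$ and a set $Z \subseteq L$. Call a ground substitution $\gamma$
\emph{suitable} if it is $\to_\kappa$-normal, respects the rule, and gives rank $0$ to exactly
those variables of $L$ that are in $Z$. Assume that one exists. Let $\theta$ map $x \in Z$ to
$\sy{0}$, and $x \in L \setminus Z$ to $\sy{s}(x)$. For suitable $\gamma$, choose $\gamma'$ with
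$x\theta\gamma' = \overline{x\gamma}$ for all $x$.

Take the derivation of $\ell \succ r$, with (Appl) removed. In each of its comparisons between
terms $s$ and $t$, the term $s$ is a subterm of $\ell$. By induction, we construct a term $t'$ such
that $\bar{s}\theta \geq t'$, strictly unless the comparison is $s \succeq t$, and
$t'\gamma' \to_{Q_0}^* \overline{(t\gamma)\nf}$ for all suitable $\gamma$.
\begin{itemize}
\item For (Eq), we have $t\nf = s$. Take $t' = \bar{s}\theta$.
\item For (Theory), $s$ is a value or a variable in $L$. In the weak case take
  $t' = \bar{s}\theta$. In the strict case $s\gamma$ has positive rank, so we can write
  $\bar{s}\theta = \sy{s}(t')$. Either way, $t'\gamma'$ is a numeral that is at least the rank of
  $(t\gamma)\nf$.
\item For (Th), let $t'$ be $\bar{t}\theta$ with each calculation symbol $f$ replaced by
  $\sy{B}_f$. It contains only new symbols and, \emph{because the use is guarded}, only variables
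  of $\bar{s}\theta$. Hence $\bar{s}\theta > t'$. Again, $t'\gamma'$ evaluates to a large enough
  numeral. The same choice works for (Copy) when $t$ is a value.
\item For (Select), (Rpo), and the inclusion of $\succ$ in $\succeq$, keep the term of the premise.
\item Otherwise $t = g\ t_1 \cdots t_m$ and the clause is (Args), (Copy) or (Lex). Take
  $t' = g(t_1',\dots,t_m')$. The same clause gives the inequality, where for (Lex) we use the first
  position at which the comparison is strict.
\end{itemize}
Let $Q$ consist of $Q_0$ and all rules $\bar{\ell}\theta \to r'$ obtained in this way. If
$s \to t$ is a ground rule step of $\Rules$, then $s\nf$ contains a suitable instance of $\ell$,
for some $Z$, and $\overline{s\nf} \to_Q^+ \overline{t\nf}$.

The system $T(Q)$ is finite and oriented by LPO, so its derivation lengths are bounded by a
multiply recursive function of the size of the initial term~\cite{weiermann}. As $T$ preserves
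reductions, and the size of $T(\overline{s\nf})$ has a primitive recursive bound in that of $s$, we
obtain such a bound on the number of rule steps of $\Rules$. Finally, a rule step multiplies the
number of symbols by at most a constant, and a calculation step decreases it. So the total number
of steps has a multiply recursive bound as well.
\end{proof}

\section{Higher-order systems}

The theory $\ID$ extends Peano arithmetic with predicates for the least fixed points of positive
arithmetical operators. Both ordinary induction and induction over these fixed points are available
for all formulas; see~\cite{avigad:towsner}.

\begin{definition}
The class $\How$ consists of the functions $n \mapsto e(n,\min\{m \mid P(n,m)\})$, where $e$ and
$P$ are primitive recursive and $\ID$ proves $\forall n \exists m\, P(n,m)$.
\end{definition}

\subsection{Trees}

Howard's \emph{primitive recursive tree functionals}~\cite{howard} have types built with $\times$
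and $\Rightarrow$ from $N$, the natural numbers, and $\Omega$, the well-founded $\nat$-branching
trees. They are generated by typed $\lambda$-calculus with pairs from $0$, the successor, the
one-node tree $\mathit{leaf}$, the constructor $\sup : (N \Rightarrow \Omega) \Rightarrow \Omega$,
the function that returns the $n$th immediate subtree, and two recursors at each type. These define
functions $\Phi$ by
\[ \Phi(0) = x,\ \ \Phi(n+1) = G(n,\Phi(n)) \qquad\text{and}\qquad
   \Phi(\mathit{leaf}) = x,\ \ \Phi(\sup H) = G(\lambda n.\Phi(H(n))). \]
We interpret them in the full set-theoretic model, and use the following result.

\begin{theorem}[{\cite[Theorem 2.6]{avigad:towsner}}]\label{thm:at}
If $P$ is primitive recursive and $\ID$ proves $\forall n \exists m\, P(n,m)$, then there is a
primitive recursive tree functional $\Phi : N \Rightarrow N$ such that $P(n,\Phi(n))$ holds for
all $n$.
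\end{theorem}

\begin{lemma}\label{lem:combinators}
Every $F \in \How$ is denoted by a closed term $M$ without product types, built by application from
the constants above and the typed combinators $\sy{K}$ and $\sy{S}$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:at} and bounded search, $F$ is a primitive recursive tree functional. Products
are removed in the standard way. The type $N$ is a definable retract of $\Omega$: send $0$ to
$\mathit{leaf}$ and $n+1$ to the tree whose immediate subtrees all represent $n$, and go back by
measuring the leftmost branch. So for base types $B$ and $B'$, the type
$N \Rightarrow \vec{\sigma} \Rightarrow \vec{\tau} \Rightarrow \Omega$ has a definable pairing of
$\vec{\sigma} \Rightarrow B$ and $\vec{\tau} \Rightarrow B'$, with projections $\mathit{pr}_i$ that
recover the components. Here the first argument selects the component, and unused arguments are
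filled with constant functionals.

Replace all products by these types. Consider the logical relation that is equality at base types,
and relates $(x_1,x_2)$ to $z$ if each $x_i$ is related to $\mathit{pr}_i(z)$. Every constant is
related to its translation; for the recursors, this follows by induction on the number or tree. So
a closed term of type $N \Rightarrow N$ keeps its denotation. We finish by bracket abstraction.
\end{proof}

\begin{lemma}\label{lem:higherlower}
Every $F \in \How$ is computed by an oriented program.
\end{lemma}

\begin{proof}
Take $M$ from Lemma~\ref{lem:combinators}. We write $\sy{int}$ for $N$ and $\sy{ord}$ for $\Omega$,
and add a sort $\sy{ord}'$. The constructors are $\sy{leaf} : \sy{ord}$,
$\sy{sup} : (\sy{int} \Rightarrow \sy{ord}) \Rightarrow \sy{ord}$ and
$\sy{sup}' : (\sy{int} \Rightarrow \sy{ord}) \Rightarrow \sy{ord}'$. We use the following rules,
with one copy of $\sy{K},\sy{S},\sy{rec},\sy{tr},\sy{tr}'$ for each of the finitely many types at
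which $M$ needs them:
\begin{align*}
\sy{main}\ n &\to M\ n & \sy{K}\ x\ y &\to x \\
\sy{suc}\ n &\to n+1 & \sy{S}\ x\ y\ z &\to x\ z\ (y\ z) \\
\sy{sub}\ \sy{leaf}\ n &\to \sy{leaf} & \sy{sub}\ (\sy{sup}\ H)\ n &\to H\ n \quad [n \geq 0]
\end{align*}
\begin{align*}
\sy{rec}\ n\ x\ G &\to x && [n \leq 0] \\
\sy{rec}\ n\ x\ G &\to G\ (n-1)\ (\sy{rec}\ (n-1)\ x\ G) && [n > 0] \\
\sy{tr}\ \sy{leaf}\ x\ G &\to x \\
\sy{tr}\ (\sy{sup}\ H)\ x\ G &\to G\ (\sy{tr}'\ (\sy{sup}'\ H)\ x\ G) \\
\sy{tr}'\ (\sy{sup}'\ H)\ x\ G\ n &\to \sy{tr}\ (H\ n)\ x\ G && [n \geq 0]
\end{align*}

\emph{Orientation.} Put $\sy{main}$ on top, and let $\sy{suc} \rhd +$,
$\sy{sup} \rhd \sy{sup}'$, and $\sy{tr} \equiv \sy{tr}'$ at each type. Then
$\sy{sup}\ H \succ \sy{sup}'\ H$ by (Copy) and (Select). Moreover, for $n \in L$,
\[ \sy{sup}\ H \succ H\ n \qquad\text{and}\qquad \sy{sup}'\ H \succ H\ n \tag{$**$} \]
by (Appl), using (Select) for $H$ and (Th) for $n$. Now consider the rules.
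\begin{itemize}
\item The second $\sy{sub}$ rule follows by (Select) with $(**)$.
\item The $\sy{tr}'$ rule follows by (Lex) at position $1$, with $(**)$.
\item The second $\sy{tr}$ rule follows by (Appl). We handle $G$ by (Select), and its argument by
  (Lex) at position $1$, with $\sy{sup}\ H \succ \sy{sup}'\ H$.
\item The second $\sy{rec}$ rule follows by (Appl), using (Select) for $G$, (Th) for $n-1$, and
  (Lex) with $n \succ n-1$ for the recursive call.
\item The other rules need only (Select), (Appl), (Copy), and (Th) for $0$ and $1$.
\end{itemize}

\emph{Correctness.} Call a ground term \emph{good} if it contains no negative integers or booleans,
and calculation symbols occur in it only as $s+1$, or as $v-1$ for a value $v > 0$. Reducts of good
terms are good. We interpret good terms in the set-theoretic model. Here $\sy{ord}'$ denotes the
functions from $\nat$ to trees, $\sy{sup}'$ denotes the identity, and $\sy{main}$ and $\sy{tr}'$
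are interpreted by their rules. Every step preserves the denotation.

By induction on its size, a good normal form of base type is a natural number or is headed by a
constructor. For otherwise its head would be a defined symbol or calculation symbol whose
base-type arguments all have this shape, and then some step would apply. Hence, the normal form of
$\sy{main}\ n$ is the number that it denotes, which is $F(n)$.
\end{proof}

\subsection{Computability}

For the upper bound, we carry out the computability argument of~\cite{kop:24} in $\ID$, with an
accessibility predicate in place of termination. We may use the purely syntactic lemmas without
formalising them, by an observation of Kreisel. Let $\ID^+$ be $\ID$ together with all true
$\Pi^0_1$ sentences. If $\ID^+$ proves $\forall n \exists m\, P(n,m)$, then $\ID$ proves
$\forall n \exists m\, (P(n,m) \vee \neg\chi(m))$ for some primitive recursive $\chi$ that is true
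of all numbers. The least witnesses are the same, so $\ID^+$ defines the same class $\How$.

Fix an instance of HORPO with finitely many non-value symbols, and identify all sorts. Let $\Theta$
be the finite set of all subexpressions of the types of symbols. Below, all variables have their
types in $\Theta$, and therefore so do all terms. The relations $\approx$, $\gr$ and $\rpo$ are
primitive recursive, so Lemma~\ref{lem:kop}(1,2) consists of true $\Pi^0_1$ sentences. Let $W$ be
the least set of terms that contains $s$ whenever it contains all $t$ with $s \gr t$.

\begin{lemma}\label{lem:formal}
$\ID^+$ proves that every term is in $W$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kop}(1), $W$ is closed under $\gre$. Order tuples over $W$ lexicographically: one
component decreases by $\gr$, and the earlier ones are related by $\approx$. For each fixed length,
induction along this order is available for all formulas, by nested induction over $W$. We call
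this \emph{tuple induction}.

A term of base type is \emph{computable} if it is in $W$. A term $s : \sigma \Rightarrow \tau$ is
computable if $s\ t$ is computable for all computable $t : \sigma$. As $\Theta$ is finite, this is
expressed by a single formula. By an external induction on types, we obtain:
\begin{description}
\item[(C1)] \emph{If $s$ is computable and $s \gre t$, then $t$ is computable.} At arrow types,
  this follows from $s\ u \gre t\ u$.
\item[(C2)] \emph{Computable terms are in $W$.} If $s$ has arrow type, then $s\ x \in W$ for a
  variable $x$, by (C3) and (C2) at smaller types. Since $s \gr t$ implies $s\ x \gr t\ x$,
  induction over $W$ gives $s \in W$.
\item[(C3)] \emph{Variables are computable.} Let $x\ s_1 \cdots s_m$ have base type, with all
  $s_i$ computable. Only (Args) applies to this term, so it is in $W$ by tuple induction, using
  (C1) and (C2) at smaller types.
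\end{description}
Next we show, for every symbol $f$:
\[ \text{if } s = f\ s_1 \cdots s_m \text{ has base type and its regarded arguments are
   computable, then } s \in W. \tag{$\dagger$} \]
A value only exceeds values of smaller rank, so for values this follows by ordinary induction. For
the other symbols, we use an external induction over the finitely many $\equiv$-classes. Within a
class we use tuple induction. The tuple of $s$ lists its regarded arguments in their positions, and
is padded with a fixed variable up to the maximal arity.

Let $s \gr t$; we need $t \in W$. For (Args), the regarded arguments of $t$ are computable by (C1),
and its tuple is smaller. For (Rpo), we show that $s \rpo t$ implies that $t$ is computable, by
induction on the derivation.
\begin{itemize}
\item For (Select), use (C1). For (Appl), use the definition of computability.
\item For (Copy), the regarded arguments of $t = g\ t_1 \cdots t_n$ are computable by the innermost
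  induction hypothesis. After supplying computable terms for the missing arguments, we apply
  $(\dagger)$ for $g$.
\item For (Lex) at position $i$, the regarded arguments of $t$ are computable, by (C1) up to
  position $i$ and by the innermost induction hypothesis after it. However we supply the missing
  arguments with computable terms, the resulting tuple is smaller than that of $s$.
\end{itemize}
This proves $(\dagger)$, so all symbols are computable. By induction on terms, all terms are
computable, and we conclude with (C2).
\end{proof}

\begin{theorem}\label{thm:higher}
The following hold.
\begin{enumerate}
\item If a system $\Rules$ is oriented, then $\dc_\Rules$ is in $\How$, and so is any function
  that $\Rules$ computes.
\item Every $F \in \How$ is computed by an oriented program. There is also such a program $\Rules$
  with $\dc_\Rules(n) \geq F(n)$ for all $n \geq 2$.
\end{enumerate}
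\end{theorem}

\begin{proof}
(1) We argue in $\ID^+$. The middle term in Lemma~\ref{lem:step} is primitive recursive in the
step, so that lemma is a true $\Pi^0_1$ sentence for $\Rules$. Hence a ground rule step $s \to t$
gives $s\nf \gr^+ t\nf$. A calculation step preserves $s\nf$ and decreases the number of symbols.

By Lemma~\ref{lem:formal}, we have induction along $\gr$, and therefore along $\gr^+$. By this
induction on $s\nf$, with a side induction on the number of symbols of $s$, every ground term $s$
has a bound on the lengths of its reductions: it has finitely many direct reducts, and each of them
has a bound. There are finitely many ground terms of each size. So $\ID^+$ proves
$\forall n \exists m\, P(n,m)$, where the primitive recursive relation $P(n,m)$ says that no ground
term of base type and size at most $n$ has a reduction of length $m+1$. The least such $m$ is
$\dc_\Rules(n)$. For computed functions, apply Lemma~\ref{lem:run}.

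(2) The first claim is Lemma~\ref{lem:higherlower}. The right-hand sides of that program contain no
integers but $0$ and $1$, and only ever add or subtract $1$. So the second claim follows as in
Theorem~\ref{thm:first}.
\end{proof}

Thus, on the systems of Definition~\ref{def:system}, direct orientation by constrained HORPO has
exactly the strength $\Veb$ at first order, and exactly the strength $\How$ in general.

\end{document}
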